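\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mb}{\bar m}

\title{Overconfident Bayesian Rule Lists:\\ Tight Bounds on the Test Loss of the Optimal List}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable Bayesian Rule Lists estimates $P(y=1|x)$ by maximizing a posterior over lists of pre-mined rules. We determine, up to constant factors, how large the test log loss of the maximizer can be when the labels are generated without noise by a list of those same rules. Take a large number $N$ of observations, $M\ge\log N$ antecedents of bounded size, the default Beta$(1,1)$ prior, and fixed hyperparameters. The worst-case expected loss is then of order
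\[
\min\Big\{1,\ \frac{\mb}{N}\Big(\log\frac{eM}{\mb}+\log\log\frac N{\mb}\Big)\Big\}\log N,\qquad \mb=\min\Big\{M,\frac N{\log N}\Big\}.
\]
This is $\log\log N$ at $M=N$ and $\log N$ at $M=N^{1+\epsilon}$, while the list with no rules has expected loss at most $\log 2+o(1)$. Over all distributions, noisy or not, the worst-case excess loss tends to zero if and only if $M=o(N/(\log N\log\log\log N))$. The lower bound holds for every exact maximizer, with single-feature antecedents of support at least 5\%. A second example shows that at $M=N^{1+\epsilon}$ a list drawn from the posterior can also have loss of order $\log N$. The results are asymptotic, and the hard distributions depend on $N$ and $M$.
\end{abstract}

\section{Introduction}

We want to know how far rule lists can be scaled up before the probabilities printed in them stop being trustworthy. The Scalable Bayesian Rule Lists (SBRL) method of \citet{YRS} searches for the maximum a posteriori (MAP) list in the model of \citet{Letham}. Its purpose is to estimate $P(y=1|x)$, and its speed allows very large sets of pre-mined rules. One of its experiments has as many rules as observations. Better search will bring the output closer to the exact MAP list, so the quality of that list determines what full optimization can deliver.

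There are reasons to expect it to be good. The prior penalizes long lists, the likelihood integrates out the probabilities, and rare antecedents are discarded during mining. Yang et al.\ also point out that the VC dimension is the number $M$ of antecedents, which suggests that $N\gg M$ observations should be enough. We show that none of this suffices, even on noise-free data generated by a rule list, and we find the exact order of the worst-case loss. The argument has four ingredients.

\begin{enumerate}
\item[(i)] \textbf{Free choices.} A rule that earns its place in the list may be replaceable by other antecedents, or movable to other positions, at no cost in prior probability. Some of these choices fit the sample by luck.
\item[(ii)] \textbf{A preference for risk.} A rule that captures $n$ observations with the same label contributes $1/(n+1)$ to the likelihood. The posterior therefore prefers to push observations out of small rules and into large ones. We make this preference select the lucky choices.
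\item[(iii)] \textbf{Amplification.} A large rule with no training errors prints a probability of order $1/N$. Each test point that reaches it by mistake costs about $\log N$.
\item[(iv)] \textbf{A matching count.} For the upper bound we count the small sets that rule lists can cut out of a sample. This shows that the choices in (i) cannot be exploited any further.
\end{enumerate}

Table~\ref{tab:rates} gives sample results. The last row is the worst order possible, because the model never predicts a probability below $1/(N+2)$. In the last three rows the optimal list can be worse, by an unbounded factor, than ignoring the features altogether.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Number of antecedents & Order of the worst-case expected test loss\\
\midrule
$\log N\le M\le N/\log N$ & $(M/N)\,\log N\,\log\log(N/M)$\\
$M=N/\log N$ & $\log\log\log N$\\
$M=N$ & $\log\log N$\\
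$M\ge N^{1+\epsilon}$, with $\epsilon>0$ fixed & $\log N$\\
\bottomrule
\end{tabular}
\caption{Test log loss of the MAP list on noise-free data, for large $N$ and fixed hyperparameters. Each entry is both an upper and a lower bound (Theorems \ref{thm:upper} and \ref{thm:lower}).}
\label{tab:rates}
\end{table}

\section{Review of the Model Optimized by \citet{YRS}}

The training set consists of $N$ independent draws $(x_i,y_i)$ from a distribution $P$, with $y_i\in\{0,1\}$. A set $\A$ of antecedents is fixed before the data are drawn. An antecedent is a conjunction of conditions on $x$, and its cardinality is the number of conditions. It \emph{fires} on $x$ if it is true there.

A rule list $d$ is a sequence of $m$ distinct antecedents followed by a default rule, numbered $0$. An observation is \emph{captured} by the first rule that fires on it, or by the default rule if none does. The observations captured by a rule form its \emph{cell}. A cell is \emph{pure} if all its observations have the same label. Let $N_{j,y}$ count the training observations with label $y$ in cell $j$. With the default choice $\alpha_0=\alpha_1=1$ in the Beta prior,
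\[
\mathrm{Likelihood}(d)=\prod_{j=0}^m\frac{N_{j,0}!\,N_{j,1}!}{(N_{j,0}+N_{j,1}+1)!}.
\]
Under the prior, $m$ is Poisson$(\lambda)$, truncated at $|\A|$. The cardinality of each successive rule is Poisson$(\eta)$, truncated to the values still available. Its antecedent is uniform among the unused ones of that cardinality. A MAP list $\hat d$ is any maximizer of prior times likelihood. The probability attached to a rule is its posterior mean,
\[
\hat\theta_d(y|x)=\frac{N_{j,y}+1}{N_{j,0}+N_{j,1}+2}\qquad\text{when rule $j$ captures $x$}.
\]

\begin{definition}
The \textbf{test loss} of $d$ is $L(d)=\E_{(x,y)\sim P}[-\log\hat\theta_d(y|x)]$. We write $L^*$ for the smallest expected log loss of any list over $\A$ with any probabilities in its rules. The distribution is \textbf{noise-free} if $L^*=0$, that is, if some list over $\A$ computes the label.
\end{definition}

We always have $L^*\le\log2$ and $L(d)\le\log(N+2)$. Logarithms are natural unless marked otherwise. Throughout, $\lambda>0$, $\eta>0$ and a bound on the cardinalities are fixed. The positive constants $C$ and $c_0$ depend only on these and may change from line to line. We assume that $N$ is sufficiently large.

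\section{Representation}\label{sec:rep}

We first rewrite the posterior in a form suited to exchange arguments. We then describe the distributions used in the main lower bound.

\subsection{Expressing the Posterior as a Cost}

The \emph{cost} of a list is its negative log posterior, up to a constant. A cell with $a$ observations of one label and $b$ of the other contributes
\[
\psi(a,b)=\log\Big((a+b+1)\binom{a+b}{a}\Big).
\]
Directly from this formula,
\begin{equation}\label{eq:psi}
\psi(a,0)=\log(a+1),\quad \psi(a,b)\ge\min(a,b)\log2,\quad \psi(a+1,b)-\psi(a,b)=\log\frac{a+b+2}{a+1}.
\end{equation}
Suppose we split $a$ observations of one label off a cell that has $b$ of the other label. By the last identity, removing each of them saves at least $\log(1+b/N)\ge b/(2N)$. Hence
\begin{equation}\label{eq:split}
\psi(a+a',b)-\psi(a',b)-\psi(a,0)\ \ge\ \frac{ab}{2N}-\log(N+1).
\end{equation}
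In our examples all antecedents have cardinality one. The prior then contributes a term $\Pi(m)$ that depends only on the length, and $\Pi(m+1)-\Pi(m)=\log((m+1)(|\A|-m)/\lambda)$. If $e\lambda\le|\A|\le N^2$, this gives
\begin{equation}\label{eq:prior}
1\le\Pi(m+1)-\Pi(m)\le5\log N.
\end{equation}

\subsection{A Family of Noise-Free Distributions}\label{sec:family}

The family has positive integer parameters $T,R,G$ and a real parameter $h$. Put
\[
\beta=\frac{h}{1000\,T^3},\qquad \mu=\frac{\log_2(TR)}{500}.
\]
Each antecedent is a separate binary feature. There are $2T+2$ \emph{references} $r_0,\dots,r_T,g_0,\dots,g_T$. The other antecedents form $G$ \emph{groups}. A group has $2T$ \emph{slots}, and each slot has $R$ \emph{ordinary} antecedents. The first slot of group $i$ also contains a \emph{safe} antecedent $z_i$.

Table~\ref{tab:types} lists the types of observation. The probability of a type is its expected count divided by $N$. Antecedents that are not listed for a type do not fire on it.

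\begin{table}[ht]
\centering\small
\begin{tabular}{lllp{5.2cm}}
\toprule
Type & Expected count & Label & Antecedents that fire\\
\midrule
universal & $N/10$ & 0 & all\\
negative link $c$, $1\le c\le T$ & $N/(20T+10)$ & 0 & $r_c$, $g_c$\\
positive link $c$, $0\le c\le T$ & $N/(20T+10)$ & 1 & $g_c$, and $r_{c+1}$ if $c<T$\\
anchor of a slot & $h$ & 1 & all in the slot\\
bait $c$ of a slot, $1\le c\le T$ & $\beta$ & 1 & all in the slot, and $g_c$\\
toll of group $i$ & $3T^2\beta$ & 1 & $z_i$, $g_T$\\
trap $c$ of group $i$, $1\le c\le T$ & $\mu2^c$ & 1 & $r_c$, $z_i$, and each ordinary antecedent of the group independently with probability $1/2$\\
blank & the remainder & 0 & none\\
\bottomrule
\end{tabular}
\caption{The hard distributions.}
\label{tab:types}
\end{table}

A group is \emph{placed safely} if $z_i$ comes between $r_0$ and $g_0$, and one ordinary antecedent from each of its other slots comes at the end of the list. A \emph{safe list} has the references in the order
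\begin{equation}\label{eq:order}
r_0,\ g_0,\ r_1,\ g_1,\ \dots,\ r_T,\ g_T
\end{equation}
and has every group placed safely. Each of its cells receives only one label under $P$, so $P$ is noise-free.

The links force the order \eqref{eq:order}, and the anchors pay for one rule per slot. A trap $c$ falls into the negative rule $r_c$ unless a rule of its group catches it first. The baits and tolls reward each group for avoiding $z_i$ and for placing its rules late. The MAP list therefore catches the sampled traps with as few early rules as it can, and these rules miss many of the traps that were not sampled.

\section{Theoretical Bounds on the Test Loss}

We prove three bounds. The first two determine the worst-case loss of the MAP list on noise-free data. The third concerns lists sampled from the posterior. For an integer $M\ge\log N$, define
\[
\mb=\min\Big\{M,\frac N{\log N}\Big\},\qquad D=\mb\Big(\log\frac{eM}{\mb}+\log\log\frac N{\mb}\Big),\qquad \rho=\min\Big\{1,\frac DN\Big\}\log N.
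\]
Here $\mb$ is the order of the longest possible MAP list. The two terms of $D$ measure the freedom to select its rules and the freedom to order them.

\subsection{Upper Bound on the Loss of the MAP List}

A list can misroute a fraction of order at most $D/N$ of the population without this showing in the sample. Each such point costs at most $\log(N+2)$.

\begin{theorem}\label{thm:upper}
Let $M\ge\log N$ and $|\A|\le M$. For every distribution $P$ and every way of choosing a MAP list,
\[
\E L(\hat d)\le L^*+C(\rho+\sqrt\rho\,).
\]
If $P$ is noise-free, then $\E L(\hat d)\le C\rho$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\subsection{Matching Lower Bound}

The next theorem says that the posterior can be led to use all of this freedom.

\begin{theorem}\label{thm:lower}
For every $M\ge\log N$ there are a set $\A$ of at most $M$ single-feature antecedents and a distribution $P$ with the following properties. The label is computed by a list of at most $\mb$ rules from $\A$. With probability at least $0.9$ over the sample, every antecedent has support at least $5\%$, and every MAP list $\hat d$ has only pure cells, has at least $c_0\mb$ rules, and satisfies
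\[
L(\hat d)\ge c_0\,\rho.
\]
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Theorem~1 of \citet{YRS} bounds the length of a MAP list by $O(N/\log N)$, and Theorem~\ref{thm:lower} shows that this order is attained on independent noise-free data. The two bounds on the loss also locate the point at which the method stops being consistent.

\begin{corollary}\label{cor}
Let $M=M(N)\ge\log N$. The supremum of $\E L(\hat d)-L^*$, over all $P$ and all $\A$ with $|\A|\le M$, tends to zero if and only if
\[
M=o\Big(\frac{N}{\log N\,\log\log\log N}\Big).
\]
\end{corollary}

\begin{proof}
By the two theorems, the supremum tends to zero exactly when $\rho$ does. If $M\ge N/\log N$, then $\rho\ge1$. Otherwise write $M=N/(t\log N)$ with $t>1$. Then $\rho=(1+\log(\log t+\log\log N))/t$, which tends to zero exactly when $t/\log\log\log N\to\infty$.
\end{proof}

\subsection{Lower Bound for Posterior Samples}

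Theorem~\ref{thm:lower} uses small differences in posterior value, so one might hope that sampling is safer than maximizing. With polynomially more antecedents than observations, it is not. The lucky lists can outnumber the good ones so heavily that no bait is needed.

\begin{theorem}\label{thm:sample}
Fix $0<\epsilon\le1$. For large $N$ there are a set of at most $N^{1+\epsilon}$ single-feature antecedents and a distribution whose label is computed by a list of at most $N/\log N$ of them, such that the following holds. With probability $1-o(1)$ over the sample, the posterior gives probability $1-o(1)$ to lists with $L(d)\ge c_0\,\epsilon^2\log N$.
\end{theorem}

Appendix~\ref{app:sample} contains the proof. The example there is simpler than that of Section~\ref{sec:family}, and we do not claim 5\% support for it.

\subsection{Demonstrations of Theorem \ref{thm:lower}}

\noindent\textbf{Demonstration 1: the last step of optimization does the harm.}
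Take $M=N^2$, for which the proof uses $T=1$. With probability at least $0.9$, the MAP list contains a rule $r_1$ with printed probability at most $60/N$. A constant fraction of the population consists of positive points captured by that rule, so the test loss is of order $\log N$. On the same sample, each cell of a safe list has at least $h/2$ observations and makes no test errors. Its test loss is at most $2/h\le1/\log N$. By Step 4 of Appendix~\ref{app:lower}, its log posterior is within $G/5\le N/\log N$ of the maximum. Thus a gain of $o(1)$ per observation in the objective turns a vanishing test loss into a diverging one.

\medskip
\noindent\textbf{Demonstration 2: the data are sufficient.}
Take $M=\lfloor N/\sqrt{\log N}\rfloor$. With probability at least $0.9$, the MAP list has loss $\Omega(\log\log N)$. On any noise-free distribution, the greedy algorithm of \citet{Rivest} returns a list with no training errors. By Lemma~\ref{lem:uniform} below, with probability $1-1/N$ its test error is at most $\delta=CM\log\log(N/M)/N$, which tends to zero. If we print $\delta$ or $1-\delta$ next to each of its rules, its loss is $O(\delta\log(1/\delta))$, which also tends to zero. So the failure belongs to the estimator.

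\section{Related Works and Discussion}

The closest line of work begins with \citet{GL}, who showed that MAP, minimum description length and Bayesian classifiers can be inconsistent under misspecification. From them we take the idea that one of many flawed candidates fits the sample by luck and is then preferred. \citet{ZS} found the exact worst-case limiting error of two-part codes, and \citet{ZOS} treated PAC-Bayesian prediction. These results concern classification error under a worst-case prior, and the limiting error they describe vanishes with the noise level. \citet{GvO} give an inconsistency in misspecified linear regression. In our examples the prior is one used in practice, there is no noise, the true list is in the model, and the loss is unbounded. We know of no earlier lower bound on the test loss of Bayesian rule lists.

There is no conflict with guarantees for well-specified models, such as that of \citet{BC}. Those bound a Hellinger distance in terms of the description length of the truth divided by $N$. Where our loss diverges, the true list has description length of order $N$, and Hellinger distance is bounded in any case.

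The VC dimension of lists of pre-mined rules was studied by \citet{RLM}. It controls classification error, whereas Corollary~\ref{cor} shows that the log loss of the MAP list needs more observations. Our upper bound uses the symmetrization of \citet{VC}. Counting only the small sets in a range space, by means of a random sample, goes back to \citet{CS} and underlies the shallow-cell method of \citet{Var} and \citet{CGKS}. The canonical order in Lemma~\ref{lem:count} is that of Rivest's algorithm. This lemma, and the case $T>1$ of our construction, are needed only to settle the $\log\log(N/\mb)$ term in $D$.

\citet{CORELS} certify optimal rule lists for a non-probabilistic objective. Our results say that a certificate for the Bayesian objective would not by itself vouch for the printed probabilities.

Our results have limits. The constants are large, especially when $T>1$, and we make no claim about the benchmark datasets of Yang et al. The mined set in our examples consists of single features and does not include their negations or conjunctions. Finally, all our bounds concern one list at a time. We do not know whether the prediction obtained by averaging over the whole posterior can have unbounded loss.

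\section*{Conclusion}

With fixed hyperparameters, the optimal Bayesian rule list has a distribution-free guarantee of vanishing excess log loss when the number of antecedents is $o(N/(\log N\log\log\log N))$, and has no such guarantee otherwise. Beyond that point it can be badly overconfident, even on noise-free data with frequent antecedents. A guarantee for larger rule sets will require a change to the objective or to the way the probabilities are estimated. Solving the present optimization problem exactly cannot provide one.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We begin with the counting argument. It describes a set by a short code from which a greedy ordering can be replayed.

\begin{lemma}\label{lem:count}
Let $n\ge q$ and $k\ge q$. Consider at most $n$ points and $q$ predicates, some of them marked, such that each point satisfies at least one predicate. For an ordering $\sigma$ of the predicates, let $E(\sigma)$ be the set of points whose first satisfied predicate is marked. The number of distinct sets $E(\sigma)$ of size at most $k$ is at most
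\[
\Big(5e^5\,\frac kq\,\log\frac{en}q\Big)^q.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\log(en/q)\ge1$ and $p=q/(k\Lambda)\le1$. Fix $E=E(\sigma)$ with $|E|\le k$.

\emph{A canonical order.} Place the predicates one at a time, each capturing the uncaptured points that satisfy it. An unplaced marked predicate is \emph{admissible} if every point it would capture is in $E$. An unplaced unmarked predicate is admissible if no point it would capture is in $E$. The unplaced predicate that comes first in $\sigma$ is always admissible. At each step, place the admissible predicate of least index. At the end, $E$ is the set captured by marked predicates. Order $E$ by time of capture, breaking ties by index.

\emph{The code.} Let $Q$ contain each point of $E$ independently with probability $p$. For a marked $u$, let $w_u$ be the number of points that $u$ captures. For an unmarked $u$, consider the points of $E$ that satisfy $u$, in order. Let $w_u$ be the number of them that come after the last one in $Q$, or the number of all of them if none is in $Q$. We have $\E|Q|\le q/\Lambda$, and $\E w_u\le1/p$ for unmarked $u$. By Markov's inequality we can fix $Q$ with
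\[
|Q|\le3q/\Lambda,\qquad \sum_uw_u\le k+3q/p\le4k\Lambda.
\]

\emph{Decoding.} Suppose we have replayed the canonical order up to some step. We then know the captured points of $E$ and their order. Say that an unplaced marked $u$ \emph{passes} if exactly $w_u$ uncaptured points satisfy it. These must be the points that $u$ eventually captures, so $u$ is admissible. Say that an unplaced unmarked $u$ passes if all points of $Q$ that satisfy it are captured, and $w_u$ further points of $E$ that satisfy it have been captured after them. This happens exactly when $u$ is admissible. The next predicate of the canonical order passes, so it is the passing predicate of least index. Hence $(Q,w)$ determines $E$.

\emph{Counting.} There are at most $(n/q)^{3q/\Lambda}(1+q/n)^n\le e^{4q}$ choices of $Q$. There are at most $\binom{\lfloor4k\Lambda\rfloor+q}{q}\le(5ek\Lambda/q)^q$ choices of $w$.
\end{proof}

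Write $\hat P$ for the empirical distribution. Let $\mathcal U_m$ consist of the sets
\[
\{(x,y):\ y=y_0\text{ and $x$ is captured by a rule in }J\},
\]
where $y_0$ is a label and $J$ is a set of rules, possibly including the default, of a list of length at most $m$.

\begin{lemma}\label{lem:uniform}
Let $|\A|\le M$ and $1\le m\le\min\{M,N/16\}$. Put $D_m=m(\log(eM/m)+\log\log(N/m))$. With probability at least $1-1/N$, every $U\in\mathcal U_m$ satisfies
\[
P(U)\le8\hat P(U)+C(D_m+\log N)/N.
\]
\end{lemma}

\begin{proof}
Let $s=C_1(D_m+\log N)$ for a large constant $C_1$. Suppose some $U$ contains $a$ observations and $NP(U)>8a+2s$. By Chebyshev's inequality, with probability at least $1/2$ a second independent sample has $b\ge NP(U)/2$ observations in $U$. Then $k=a+b$ satisfies $k>s$ and $a<k/5$.

Condition on the $2N$ observations, and exchange corresponding members of the two samples at random. By Hoeffding's inequality, a fixed set of $k$ observations has fewer than $k/5$ members in the first sample with probability at most $e^{-0.18k}$.

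To count the sets of size $k$ that $\mathcal U_m$ cuts out, choose the antecedents, the set $J$ and the label. This can be done in at most $(eM/m)^m2^{m+2}$ ways. Apply Lemma~\ref{lem:count} to the observations with that label, with $n=2N$ and $q=m+1$. The default rule is a predicate that is always true, and short lists are padded with predicates that are always false. Since $q\log(k/q)\le0.08k+3q$, the logarithm of the count is at most $C_2D_m+0.08k$, where $C_2$ is an absolute constant. The failure probability is thus at most $2\sum_{k>s}e^{C_2D_m-0.1k}\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $D\ge N$, then $L(\hat d)\le\log(N+2)\le2\rho$. So assume $D<N$. Note that $\rho\ge\mb\log N/N\ge(\log N)^2/N$. Events of probability $O(1/N)$ therefore contribute $O(\rho)$ to the expected loss.

\emph{Length.} The empty list has likelihood at least $2^{-N}/(N+1)$, and no list has likelihood above 1. As in Theorem~1 of \citet{YRS}, the length $m$ of a MAP list must satisfy $\lambda^m/m!\ge2^{-N}/(N+1)$. So $m\le C_0N/\log N$ for a constant $C_0\ge2$. Apply Lemma~\ref{lem:uniform} with the length bound $\min\{M,\lfloor C_0N/\log N\rfloor\}$, which lies between $\mb$ and $C_0\mb$. Its error term is then at most $CD/N$.

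\emph{Training loss.} Let $\hat L$ be the average loss of $\hat d$ on the sample. Consider a cell with counts $(a,b)$. By Jensen's inequality, the log likelihood at the posterior mean is at least the posterior expectation of the log likelihood. That expectation equals $-\psi(a,b)$ plus the relative entropy of the posterior with respect to the prior. Hence $N\hat L$ is at most the sum of $\psi$ over the cells of $\hat d$. In the other direction, for every $\theta\in[0,1]$,
\[
\psi(a,b)\le\log(N+1)-\log\big(\theta^a(1-\theta)^b\big).
\]
If $M\le N/\log N$, compare $\hat d$ with a list that attains $L^*$. That list has at most $M+1$ cells. Its prior probability is at least $e^{-CM\log N}$, because the cardinalities are bounded. This gives
\begin{equation}\label{eq:train}
\E\hat L\le L^*+C\rho.
\end{equation}
If $M>N/\log N$, then $\rho\ge1$. Comparison with the empty list gives $\hat L\le\log2+o(1)$, so \eqref{eq:train} holds again.

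\emph{Test loss.} For $t\ge0$, let $U_t=\{(x,y):-\log\hat\theta_{\hat d}(y|x)>t\}$. Then $L(\hat d)$ and $\hat L$ are the integrals of $P(U_t)$ and $\hat P(U_t)$ over $0\le t\le\log(N+2)$. Each $U_t$ is a union of two sets covered by Lemma~\ref{lem:uniform}. With probability $1-1/N$,
\begin{equation}\label{eq:level}
P(U_t)\le8\hat P(U_t)+CD/N\qquad\text{for all }t.
\end{equation}
Integrating and using \eqref{eq:train} gives $\E L(\hat d)\le8L^*+C\rho$. This proves the noise-free bound. Since $L^*\le\log2$, it also proves the general bound when $\rho\ge1$.

Now suppose $\rho<1$, so that $\mb=M$. There are at most $(M+1)^M4^{M+1}\le e^{C\rho N}$ sets that are unions of cell-label pairs of a list. By the Chernoff bound, for a suitable $\tau=C\rho$ and with probability $1-1/N$, all of them satisfy $\hat P\ge P-\sqrt{2P\tau}$. This implies $P\le\hat P+\sqrt{2\hat P\tau}+2\tau$.

A predicted probability below $1/2$ is at least the corresponding empirical frequency in its cell. Hence $\hat P(U_t)\le e^{-t}$ for $t\ge\log2$, and $\hat P(U_t)\le2e^{-t}$ for all $t\ge0$. Use the Chernoff estimate for $t\le t_0=\log(1/\rho)$, and use \eqref{eq:level} for $t>t_0$:
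\[
L(\hat d)-\hat L\le\int_0^{t_0}\big(2\sqrt{\tau e^{-t}}+2\tau\big)\,dt+\int_{t_0}^{\log(N+2)}\Big(14e^{-t}+\frac{CD}N\Big)\,dt\le C\sqrt\rho.
\]
Combining this with \eqref{eq:train} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $K$ be a sufficiently large constant, depending only on $\lambda$. We use the distribution of Section~\ref{sec:family} with parameters satisfying
\begin{equation}\label{eq:params}
TR\ge K,\quad R\le N,\quad K\max\{\log N,\,4^T\log(TR)\}\le h\le\frac N{KT^3},\quad TGh\le\frac N{20}.
\end{equation}
These conditions imply $e\lambda\le|\A|\le N^2$, so \eqref{eq:prior} applies. They also imply
\begin{equation}\label{eq:beta}
\beta\ge5\cdot10^6\,T^4,\qquad\beta\ge2\cdot10^4\,\mu2^T.
\end{equation}
The expected number of baits, tolls and traps in one group is thus at most $6T^2\beta\le0.006h$. The blank type has probability at least $0.6$.

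By Chernoff and union bounds, the sample is \emph{typical} with probability $1-o(1)$. This means:
\begin{enumerate}
\item[(a)] There are at least $N/20$ universal observations, at least $N/4$ blanks, and at least $N/(60T)$ observations of each link type.
\item[(b)] Every slot has at least $h/2$ anchors.
\item[(c)] Every group has at most $h/20$ baits, tolls and traps in total.
\end{enumerate}
By (a), every antecedent has support at least 5\%.

Our first lemma determines the shape of a MAP list.

\begin{lemma}\label{lem:shape}
On a typical sample, every MAP list starts with $r_0$, has the references in the order \eqref{eq:order}, contains exactly one antecedent from each slot, and has only pure cells.
\end{lemma}

\begin{proof}
\emph{Step 1: $r_0$ is first.} Every other antecedent fires on at least $h/2$ positive observations, either anchors or positive links. If the list does not start with $r_0$, its first cell holds at least $h/2$ positives and all the universal observations. Move or insert $r_0$ at the front. This splits off the universal observations and changes no other cell. By \eqref{eq:split} and \eqref{eq:prior}, the cost falls by at least $h/80-7\log N>0$. So $r_0$ is first, and the rules that belong to groups capture only positives.

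\emph{Step 2: every slot is used.} The anchors of an unused slot share the default cell with the blanks. Append an antecedent of that slot to the list. By \eqref{eq:split} and \eqref{eq:prior}, the cost falls by at least $h/16-7\log N>0$.

Let $A_s$ be the number of anchors of slot $s$. Let $B_i=\sum_s\log(A_s+1)$, summed over the slots of group $i$. The first rule from a slot captures all its anchors, so the cells of group $i$ cost at least $B_i$. If the group has exactly one rule per slot, then by (b) and (c) they cost at most $B_i+(h/20)/(h/2)=B_i+1/10$.

\emph{Step 3: the references are in order.} Call the link types and the blank type \emph{heavy}. Suppose no cell contains heavy types with opposite labels. Then positive link $T$ avoids the default cell, so $g_T$ captures it. Negative link $T$ avoids $g_T$, so $r_T$ precedes $g_T$ and captures it. Positive link $T-1$ avoids $r_T$, so $g_{T-1}$ precedes $r_T$ and captures it. Continuing in this way gives \eqref{eq:order}.

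Thus if \eqref{eq:order} fails, some reference or the default rule captures heavy types with opposite labels. By \eqref{eq:psi}, the cost is then at least
\[
\Pi(2TG)+\sum_iB_i+\frac{N\log2}{60T}.
\]
A safe list costs at most
\[
\Pi(2TG+2T+2)+\sum_iB_i+\frac G{10}+(2T+3)\log(N+1).
\]
This is smaller, because \eqref{eq:params} gives $30T\log N+G/10<N/(100T)$.

\emph{Step 4: no extra rules and no impure cells.} The only observations that can now make a cell impure are traps captured by some $r_c$. Remove the rules of one group $i$ and place that group safely. Only observations of group $i$ change cells.

The cost of the group's own cells rises by at most $1/10$. Each $g_c$ has a pure cell with at least $N/(60T)$ observations. So the cost of these cells rises by at most $(h/20)(60T/N)\le1/10$. The total increase is at most $1/5$.

On the other hand, each extra rule removed saves at least 1, by \eqref{eq:prior}. The cell of $r_c$ has at least $N/(60T)$ negatives and at most $Gh/20\le N/(400T)$ traps. By \eqref{eq:psi}, each trap removed from it saves at least $\log(1+400/60)>1$. Hence in a MAP list no group has an extra rule or lets a sampled trap reach a reference.
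\end{proof}

Next we show that most groups can catch their sampled traps with few early rules. Put $\gamma=1/(100T)$. Call a group \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] The count of each of its anchor, bait and toll types lies between $1-\gamma$ and $1+\gamma$ times its expectation.
\item[(G2)] It has at most $\beta/100$ sampled traps.
\item[(G3)] It has ordinary antecedents $u_1,\dots,u_T$, from distinct slots, such that for each $c$ every sampled trap $c$ of the group fires at least one of $u_1,\dots,u_c$.
\end{enumerate}

\begin{lemma}\label{lem:good}
Each group is good with probability at least $0.96$.
\end{lemma}

\begin{proof}
Condition (G1) concerns at most $5T^2$ binomial counts, each with mean at least $\beta$. By Chebyshev's inequality and \eqref{eq:beta}, it fails with probability at most $5T^2/(\gamma^2\beta)\le0.01$. By Markov's inequality and \eqref{eq:beta}, (G2) fails with probability at most $0.01$.

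For (G3), choose the $u_c$ in turn. Reveal the group's traps $1,\dots,c-1$, and suppose $u_1,\dots,u_{c-1}$ have been chosen from this information. The revealed types have total probability at most $1/2$. So each remaining observation, independently, is a trap $c$ of the group that fires none of $u_1,\dots,u_{c-1}$ with probability at most $2\cdot\mu2^c2^{-(c-1)}/N=4\mu/N$.

Let $Z$ count these observations, and put $\kappa=\frac12\log_2(TR)=250\mu$. The Chernoff bound gives
\[
\Pr(Z\ge\kappa)\le(4e\mu/\kappa)^\kappa\le16^{-\kappa}=(TR)^{-2}.
\]
The unused slots contain at least $TR$ ordinary antecedents. If $Z<\kappa$, each of them independently fires on all $Z$ observations with probability at least $(TR)^{-1/2}$. Take $u_c$ to be one that does. The probability of failing at some step is at most $T\big((TR)^{-2}+e^{-\sqrt{TR}}\big)\le0.02$.
\end{proof}

The last lemma shows that the MAP list takes this opportunity, or one that is equally risky.

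\begin{lemma}\label{lem:leak}
On a typical sample, let $\hat d$ be a MAP list and let group $i$ be good. The probability under $P$ of the traps of group $i$ that are captured by $r_1,\dots,r_T$ is at least $T\mu/(2N)$.
\end{lemma}

\begin{proof}
Keep the rest of $\hat d$ fixed. Consider any placement of group $i$ after $r_0$ that has one rule per slot and captures all of the group's sampled traps. Define
\[
W=\sum_{c=1}^T\#\{\text{rules of the group before }g_c\}+3T^2\cdot\mathbf 1[z_i\text{ is before }g_T].
\]
Suppose the rule of slot $s$ captures $X_s$ observations besides its anchors. The group's cells then cost $B_i+\Phi$, where $\Phi=\sum_s\log(1+X_s/(A_s+1))$. By (G1) and (G2),
\[
(1-\gamma)\beta W\le\sum_sX_s\le(1+\gamma)\beta W+\frac\beta{100},\qquad(1-\gamma)h\le A_s+1\le(1+2\gamma)h.
\]
The group has at most $5.1T^2\beta$ baits, tolls and traps, so $X_s/(A_s+1)\le\gamma$. Using $x(1-x)\le\log(1+x)\le x$, we obtain
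\[
(1-4\gamma)W\le\frac h\beta\,\Phi\le(1+3\gamma)W+0.02.
\]
Between two such placements, the cost of the cells of $g_1,\dots,g_T$ changes by at most $5.1T^2\beta\cdot60T/N\le0.01\beta/h$. The prior and all remaining cells are unchanged.

By (G3), one such placement puts $u_c$ immediately before $r_c$ for each $c$, and puts an ordinary antecedent from each other slot at the end. It has $W=W_0=T(T+1)/2$. By Lemma~\ref{lem:shape}, the placement in $\hat d$ is another. Optimality shows that its value of $W$ satisfies $(1-4\gamma)W\le(1+3\gamma)W_0+0.03$. Therefore
\[
W\le(1+8\gamma)W_0+0.04\le W_0+T<3T^2.
\]
In particular, $z_i$ does not precede any $r_c$ in $\hat d$.

Let $s_c$ be the number of the group's rules before $r_c$. Then $\sum_cs_c\le W\le W_0+T$. A fresh trap $c$ reaches $r_c$ with probability $2^{-s_c}$. By Jensen's inequality, the probability in the lemma is
\[
\frac\mu N\sum_{c=1}^T2^{c-s_c}\ \ge\ \frac{T\mu}N\,2^{(W_0-\sum_cs_c)/T}\ \ge\ \frac{T\mu}{2N}.\qedhere
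\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma~\ref{lem:good} and Markov's inequality, at least half of the groups are good with probability at least $0.92$. With probability at least $0.9$ the sample is also typical. By Lemma~\ref{lem:shape}, each of $r_1,\dots,r_T$ then predicts label 1 with probability at most $60T/N\le N^{-1/2}$. Lemma~\ref{lem:leak} gives
\begin{equation}\label{eq:loss}
L(\hat d)\ge\frac G2\cdot\frac{T\mu}{2N}\cdot\frac{\log N}2\ge c_0\,\frac{GT\log(TR)}N\,\log N.
\end{equation}
It remains to choose the parameters. Put $\Lambda=\log(N/\mb)$, so that $\log\log N\le\Lambda\le\log N\le\mb$.

\emph{Case 1: $M/\mb\ge\Lambda$.} Here $\mb=N/\log N$. Take
\[
T=1,\qquad R=\lfloor\min\{M/\mb,\,N\}\rfloor,\qquad h=4K\log N,\qquad G=\lfloor\mb/(80K)\rfloor.
\]
Conditions \eqref{eq:params} hold for large $N$, and $|\A|=4+G(2R+1)\le M$. If $M/\mb\le N$, then $\log R\ge c_0D/\mb$. Otherwise $G\log R\ge c_0N$.

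\emph{Case 2: $M/\mb<\Lambda$.} Take
\[
R=1,\qquad T=\lfloor\Lambda/(20K)\rfloor,\qquad h=K\max\{\log N,\,4^T\log T\},\qquad G=\lfloor\mb/(20KT)\rfloor.
\]
We have $G\ge1$ because $\mb\ge\Lambda$. Since $4^T\log T\le e^{\Lambda/5}$, we have $h\le KN/\mb$ and $h\le KN^{1/5}$. So \eqref{eq:params} holds for large $N$. Also $|\A|\le7GT\le M$. Finally, $GT\ge\mb/(40K)$, $\log T\ge c_0\log\Lambda$, and $D\le\mb(1+2\log\Lambda)$.

In both cases $GT\log(TR)\ge c_0\min\{D,N\}$, so \eqref{eq:loss} gives $L(\hat d)\ge c_0\rho$. The safe lists and the MAP lists all have $2TG+2T+2$ rules, which is between $c_0\mb$ and $\mb$.
\end{proof}

\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}

Put
\[
\nu=\lfloor\epsilon\log_2N\rfloor,\quad R=2^\nu,\quad h=1000\log N,\quad G=\lfloor N/(10h)\rfloor,\quad\mu=\nu/400.
\]
There are $G$ groups and no references. Group $i$ has $R$ ordinary antecedents and one safe antecedent $z_i$. Thus $|\A|=G(R+1)\le N^{1+\epsilon}$.

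Each group has two positive types. Its anchors have expected count $h$ and fire all its antecedents. Its traps have expected count $\mu$. They fire $z_i$, and they fire each ordinary antecedent of the group independently with probability $1/2$. All other observations are negative and fire nothing. The list $z_1,\dots,z_G$ computes the label.

\medskip\noindent\emph{The sample.}
The \emph{pattern} of an ordinary antecedent is the set of sampled traps on which it fires. Call a group with $Z$ sampled traps \emph{regular} if $Z\le\nu/8$ and each subset of those traps is the pattern of between $\frac12R2^{-Z}$ and $2R2^{-Z}$ of its ordinary antecedents. By Chernoff bounds, a group is irregular with probability at most
\[
(8e/400)^{\nu/8}+2R^{1/8}e^{-R^{7/8}/8}\le2R^{-1/2}.
\]
So the following all hold with probability $1-o(1)$, and we fix such a sample.
\begin{itemize}
\item At most $GR^{-1/4}$ groups are irregular.
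\item Each group has between $h/2$ and $2h$ anchors, and at most $h$ traps.
\item There are at most $N/1000$ traps in total, and there are $b\ge N/2$ negatives.
\end{itemize}
Write $w(d)$ for prior times likelihood, and $\omega_m$ for the prior probability of length $m$. Given its length, a list drawn from the prior is a uniformly random sequence of distinct antecedents.

\medskip\noindent\emph{Step 1: every group is used.}
Let $\F$ be the set of lists that contain a rule from every group. Given $d\notin\F$, append $z_i$ for the first unused group $i$. By \eqref{eq:split} and \eqref{eq:prior}, this lowers the cost by at least $h/8-7\log N\ge\log N$. The map is injective, so $\F$ has posterior probability at least $1-1/N$.

\medskip\noindent\emph{Step 2: many groups are poorly protected.}
Consider lists with one rule per group. In a regular group, use any of the at least $R^{7/8}/2$ ordinary antecedents that fire on all its sampled traps. In an irregular group, use $z_i$. These lists alone give
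\[
\sum_dw(d)\ \ge\ \omega_G\,\frac{G!\,(R^{7/8}/2)^{G(1-R^{-1/4})}}{(G(R+1))^G}\cdot\frac1{(3h+1)^G(N+1)}\ \ge\ \omega_GR^{-G/7}.
\]
The last step uses $G!\ge(G/e)^G$ and $\log h=o(\log R)$.

Likelihoods are at most 1. So lists of length at least $2G$ have total weight at most $2\omega_G(\lambda/G)^G$. Lists with length in $[G,2G)$ and at least $G/2$ safe rules have total weight at most $G\,\omega_G4^GR^{-G/2}$. Both quantities are $o(\omega_GR^{-G/7})$.

Hence, with posterior probability $1-o(1)$, the list has fewer than $2G$ rules and fewer than $G/2$ safe rules. At least $G/4$ groups then have no safe rule and at most seven ordinary rules. The positive points that reach the default rule have probability under $P$ at least
\begin{equation}\label{eq:leak2}
\frac G4\cdot\frac\mu N\cdot2^{-7}\ge c_0\,\epsilon.
\end{equation}

\medskip\noindent\emph{Step 3: the default rule is nearly pure on the sample.}
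For $d\in\F$, let $k(d)$ be the number of sampled positives in the default cell. All of them are traps. At most $hGR^{-1/4}\le NR^{-1/4}$ come from irregular groups.

Fix a sampled trap $t$ of a regular group with $Z$ traps. Let $\F_t$ consist of the lists in $\F$ that send $t$ to the default rule. In $d\in\F_t$, the first rule $u$ of that group is ordinary. Replace $u$ by an ordinary antecedent whose pattern is that of $u$ together with $t$. This antecedent is not already in $d$, since it fires on $t$. The resulting list $d'\in\F$ has the same prior, and its cells differ from those of $d$ only in the location of $t$. By \eqref{eq:psi},
\[
w(d)\le\frac{2(k(d')+1)}b\,w(d').
\]
Each $d$ yields at least $\frac12R2^{-Z}$ lists $d'$. Each $d'$ arises from at most $2R2^{-Z}$ lists $d$. Therefore
\[
\sum_{d\in\F_t}w(d)\le\frac8b\sum_{d'\in\F}(k(d')+1)\,w(d').
\]
Sum this over the at most $N/1000$ choices of $t$. Writing $\bar k$ for the posterior mean of $k$ given $\F$, we get $\bar k\le NR^{-1/4}+(\bar k+1)/2$. So $\bar k\le3NR^{-1/4}$.

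By Markov's inequality, $k\le NR^{-1/8}$ with posterior probability $1-o(1)$. The default rule then predicts label 1 with probability at most $4R^{-1/8}$. Together with \eqref{eq:leak2}, this gives
\[
L(d)\ge c_0\,\epsilon\,\log\big(R^{1/8}/4\big)\ge c_0\,\epsilon^2\log N.\tag*{$\square$}
\]

\end{document}
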